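# Sparsity of Non-Parametric Choice Models on Bounded-Size Assortments: A Planar Lower Bound and a Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rankings a non-parametric choice model needs in order to fit choice data to accuracy $\epsilon$. Ho-Nguyen and Kılınç-Karzan gave an estimator with $O(1/\epsilon^2)$ rankings, and showed that structure in the intersection graph of the assortments makes each ranking easier to find. We determine how far such structure reduces the *number* of rankings, for assortments of bounded size and $\ell_1$ error averaged over the assortments. Our main result is that $\Omega(\epsilon^{-2}/\log^8(1/\epsilon))$ rankings can be necessary even when the graph is planar, each assortment has at most three products, and each product is offered at most twice. The bound allows arbitrary weights and extends to mixtures of multinomial logit models. More generally, the worst-case sparsity at treewidth $w$ is $\min\{w/\epsilon,1/\epsilon^2\}$ up to factors polylogarithmic in $1/\epsilon$. For every infinite minor-closed class of intersection graphs, the worst-case sparsity is of order $\log(1/\epsilon)$, of order $1/\epsilon$, or, up to logarithmic factors, of order $1/\epsilon^2$.

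## 1 Introduction

A non-parametric choice model describes a market as a list of customer types. Each type has a weight and a ranking of the products, and buys its favorite among the products on display. Such a model can express any substitution pattern that is consistent with utility maximization. Since the number of possible types is factorial, estimation methods keep only a short list.

The length of this list matters in two ways. First, the fitted model is the input to assortment optimization, whose formulations grow with the number of types. Second, the usual estimation methods discover one type per iteration, each time by solving a problem that is NP-hard in general. A lower bound on the number of types therefore limits all of these methods at once.

### Sparse Non-Parametric Choice Models

Ho-Nguyen and Kılınç-Karzan [7] estimate a choice model by online Mirror Descent. With static data, their method reaches accuracy $\epsilon$ with $O(1/\epsilon^2)$ rankings. They also consider the *intersection graph*, in which two assortments are adjacent when they share an item outside a fixed set of common items. They solve the ranking subproblem efficiently when this graph has no edges or is a path, and they give an integer programming formulation when it is a tree.

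Their sparsity bound makes no use of the graph. One might expect a much better bound when the assortments are small and overlap only locally, because a ranking can then be changed in one region of the graph with little effect on the rest. We show that this is true for trees and false for planar graphs.

### Literature

Bounds of order $1/\epsilon^2$ go back to Maurey's sampling argument [13]. Farias et al. [5] use this argument to match the first-order marginals of $n$ items with $O(n/\epsilon^2)$ rankings, and note that the factor $n$ is needed. Chierichetti et al. [2] approximate choices on *all* subsets of the items, and show that $\tilde\Theta(n^2)$ bits, or $\tilde\Theta(n)$ logit components, are necessary and sufficient. These lower bounds concern the dependence on $n$.

The closest lower bound in terms of $\epsilon$ is due to Mirrokni et al. [12], who prove that the approximate Carathéodory theorem is tight in $\ell_q$ for $q\ge2$. They are free to choose the vertices of their polytope. In our problem the assortments determine the polytope, and the estimator may use every ranking. Jagabathula and Rusmevichientong [9] relate the running time of estimation to a graph on the assortments. We are not aware of earlier work that determines sparsity from the intersection graph. Our proofs use several classical devices, which we credit where they appear.

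### Our Contributions

In this summary, assortments have at most $d$ items for a fixed $d\geq4$, and error is the average $\ell_1$ error per assortment.

1. We construct planar instances with at most three products per assortment on which every mixture of $T$ rankings has error $\Omega(1/(\sqrt T\log^4T))$. The rate of [7] is thus optimal up to logarithms even on these instances. The same bound holds for mixtures of $T$ multinomial logit (MNL) models.

2. We show that the worst-case sparsity over intersection graphs of treewidth at most $w$ is $\min\{w/\epsilon,1/\epsilon^2\}$, up to factors polylogarithmic in $1/\epsilon$, uniformly in $w\ge 1$.

3. For fixed treewidth we show that $T$ equally weighted rankings achieve error $O(1/T)$ on every assortment, independently of the numbers of items and assortments. This covers the tree condition of [7], and is optimal already for paths.

4. We classify the infinite minor-closed classes of intersection graphs. The exponent of $1/\epsilon$ in the worst-case sparsity is $0$, $1$ or $2$. It is $2$ exactly when the class contains all planar graphs.

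### Outline

Section 2 fixes notation, and Section 3 reviews the existing bound. Section 4 contains the lower bounds. Section 5 gives the matching upper bounds and the classification. Section 6 lists open questions. All proofs are in Appendix A.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$, $\log$ for the binary logarithm, and $\mathbb I$ for the indicator of a statement. Items form a finite set. The item $0$ is the no-buy option, and the other items are *products*. A ranking is a linear order of the items.

A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called bags. Each edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* is the least $w$ for which there is a decomposition with bags of size at most $w+1$. A class of graphs is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges. We call it *infinite* if it contains graphs with arbitrarily many vertices.

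### 2.2 Designs and Their Sparsity

**Definition 2.1** (Design). A *design* $\mathcal A$ consists of assortments $\mathcal A_1,\dots,\mathcal A_m$ and a common set $\mathcal C$ with $0\in\mathcal C\subseteq\mathcal A_j$ for all $j$. Its *size* is $\max_j|\mathcal A_j|$. Its *intersection graph* $I_{\mathcal A}$ has vertex set $[m]$, and distinct $j,j'$ are adjacent if $(\mathcal A_j\cap\mathcal A_{j'})\setminus\mathcal C\ne\emptyset$.

For a ranking $\sigma$ and $i\in\mathcal A_j$, let $a_{ij}(\sigma)$ indicate that $i$ is the first item of $\mathcal A_j$ under $\sigma$. A distribution $\lambda$ on rankings has choice probabilities $A\lambda=\sum_\sigma\lambda(\sigma)a(\sigma)$. Let $X$ be the set of all such vectors, and let $p_j$ be the part of $p\in X$ that belongs to $\mathcal A_j$. We use the distances

$$D(p',p)=\frac1m\sum_{j\in[m]}\|p'_j-p_j\|_1,\qquad D_0(p',p)=\frac1m\sum_{j\in[m]}|p'_{0j}-p_{0j}|.$$

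The first is the objective of Bertsimas and Mišić [1] divided by $m$. The second measures only the no-buy probabilities, and $D_0\le D$.

**Definition 2.2** (Sparsity). The *sparsity* $s_{\mathcal A}(\epsilon)$ is the least $s$ such that every $p\in X$ admits a distribution $\lambda$ on at most $s$ rankings with $D(A\lambda,p)\le\epsilon$.

Throughout, $0<\epsilon\le1/2$. The restriction to $p\in X$ loses nothing. For other data, approximating a nearest point of $X$ to within $\epsilon$ gives an optimality gap of at most $\epsilon$.

## 3 Existing Bounds on Sparsity

**Observation 3.1.** A design of size at most $d$ has $s_{\mathcal A}(\epsilon)\le\lceil 2d/\epsilon^2\rceil$. This is [7, Theorem 4.3] for the distance $D$ and the Euclidean proximal setup, in which the set width is at most $d/(2m)$ and the squared gradient norms are at most $2m$. It also follows by sampling $T$ rankings from a model for $p$, since the expected error on $\mathcal A_j$ is at most $\sum_i\sqrt{p_{ij}/T}\le\sqrt{d/T}$. ∎

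**Observation 3.2.** Mirror Descent [7] and column generation [1, 15] add one ranking per iteration. Lower bounds on sparsity therefore bound their iteration counts, however the weights are chosen. Such bounds also apply to dynamic data, because a constant data sequence is a special case. ∎

There is an obstacle to proving lower bounds on graphs of bounded degree. The data can force neighboring assortments to obey a local rule, but an estimator may break each rule on an $\epsilon$ fraction of its weight. Along a path of length $1/\epsilon$, every one of its rankings may then break a rule. A near-quadratic lower bound in the plane needs a region of nearly this diameter, so we cannot discard the rankings that break rules. We will bound what they can gain instead.

## 4 Lower Bounds from Structured Assortments

### 4.1 Disjoint and Path Cases

We start with the two structures for which [7] solves the ranking subproblem.

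**Proposition 4.1.** *For every $\epsilon$ there are designs with $\mathcal C=\{0\}$, with at most two products per assortment and each product in at most two assortments, such that, respectively:*

*(a) $I_{\mathcal A}$ has no edges and $s_{\mathcal A}(\epsilon)\ge\log(1/(12\epsilon))$;*

*(b) $I_{\mathcal A}$ is a path and $s_{\mathcal A}(\epsilon)\ge1/(36\epsilon)$.*

Our main lower bound holds under the following condition.

**Condition 4.1.** The common set is $\{0\}$, each assortment has at most three products, each product lies in at most two assortments, and $I_{\mathcal A}$ is planar.

### 4.2 Enforcing Local Rules with Choice Data

Let $H$ be a bipartite graph with all degrees between one and three. We call the vertices on one side *variables* and those on the other side *checks*. The *design of $H$* has one product for each edge. Each vertex gives an assortment, consisting of $0$ and the incident edges. With $\mathcal C=\{0\}$, the intersection graph is $H$ itself.

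A set $U$ of variables is *exact at a check* if that check has exactly one neighbor in $U$. It is *exact* if it is exact at every check. For an exact $U$, fix a ranking $\sigma_U$ that lists the edges incident to $U$, then $0$, then the other edges. We call these rankings exact as well.

For an arbitrary ranking $\sigma$, let $x_j(\sigma)=1-a_{0j}(\sigma)$ indicate a purchase at vertex $j$. Let $U(\sigma)$ be the set of variables at which $\sigma$ purchases, so that $U(\sigma_U)=U$. Define

$$\phi_c(\sigma)=\sum_{v\sim c}x_v(\sigma)+1-2x_c(\sigma),\qquad \Phi(\sigma)=\sum_{\text{checks }c}\phi_c(\sigma).\tag{1}$$

**Lemma 4.2.** *For every ranking $\sigma$, the set $U(\sigma)$ fails to be exact at no more than $\Phi(\sigma)$ checks. If $p$ comes from a mixture of exact rankings, then every distribution $\lambda$ satisfies*

$$\sum_\sigma\lambda(\sigma)\Phi(\sigma)\le3m\,D_0(A\lambda,p).$$

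### 4.3 A Planar Design

Let $W\le L$ be powers of two, let $M=WL$, and let $h=1+\log M$. Let $\Gamma$ be the grid with $W$ rows and $L$ columns. Assign to its sites $u$ the $M$ distinct vectors $\alpha_u\in\mathbb F_2^h$ whose first coordinate is $1$. We build a planar linear system in which adjacent sites hold the same word $z\in\mathbb F_2^h$, and site $u$ outputs $\langle\alpha_u,z\rangle$.

*Tiles.* A tile is a square with bits $\beta_\leftarrow,\beta_\uparrow,\beta_\rightarrow,\beta_\downarrow$ at the midpoints of its sides, and possibly a bit $\beta_\circ$ at its center. It carries three equations over $\mathbb F_2$, which set the sums in the table to zero. The cross tile is the standard XOR crossover; see [11].

| Tile | Upper left | Upper right | Lower left | Effect |
|---|---|---|---|---|
| join | $\beta_\leftarrow+\beta_\uparrow$ | $\beta_\uparrow+\beta_\rightarrow$ | $\beta_\leftarrow+\beta_\downarrow$ | all four bits are equal |
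| cross | $\beta_\leftarrow+\beta_\uparrow+\beta_\circ$ | $\beta_\uparrow+\beta_\rightarrow+\beta_\circ$ | $\beta_\leftarrow+\beta_\downarrow+\beta_\circ$ | $\beta_\rightarrow=\beta_\leftarrow,\ \beta_\downarrow=\beta_\uparrow$ |
| add | $\beta_\leftarrow+\beta_\uparrow+\beta_\circ$ | $\beta_\rightarrow+\beta_\circ$ | $\beta_\leftarrow+\beta_\downarrow+\beta_\circ$ | $\beta_\rightarrow=\beta_\leftarrow+\beta_\uparrow,\ \beta_\downarrow=\beta_\uparrow$ |

*Cells.* The cell of site $u$ is an array of tiles with $h+1$ rows and $h$ columns.

- In the first $h$ rows, the diagonal tiles are joins and all others are crosses.
- The last row starts with a join. In column $i>1$ it has an add if $(\alpha_u)_i=1$, and a cross otherwise.
- The rightmost bit of the last row is the *output* of $u$.

Arrange the cells as in $\Gamma$ and identify all bits that face each other, with one exception: the last rows of horizontally adjacent cells are left unconnected.

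*The graph $H_{W,L}$.* Each bit becomes a variable. An equation on two variables $v_1,v_2$ becomes a path $v_1,c_1,t,c_2,v_2$, with new checks $c_1,c_2$ and a new variable $t$. An equation on three variables $v_1,v_2,v_3$ becomes a new hexagon $c_1,t_{12},c_2,t_{23},c_3,t_{13}$ together with the edges $v_ic_i$. This is Fisher's triangle gadget for perfect matchings [6], written in bipartite form. A set $U$ assigns to each variable $v$ the bit $\mathbb I(v\notin U)$.

For a labeling $\zeta:\Gamma\to\mathbb F_2^h$, let $\operatorname{cut}(\zeta)$ be the number of adjacent pairs of sites with different labels.

**Lemma 4.3.** *The design of $H_{W,L}$ satisfies Condition 4.1. It has $m\le46h^2M$ assortments, and $H_{W,L}$ has treewidth at most $46h^2W$. Moreover:*

*(a) For every $z\in\mathbb F_2^h$, some exact set has output $\langle\alpha_u,z\rangle$ at every site $u$.*

*(b) If $U$ fails to be exact at no more than $F$ checks, then there is a labeling $\zeta$ with $\operatorname{cut}(\zeta)\le4F$ such that the output at $u$ is $\langle\alpha_u,\zeta(u)\rangle$ for all but at most $F$ sites.*

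### 4.4 Planar Case

Define $f(z)\in\{-1,1\}^\Gamma$ by $f_u(z)=(-1)^{\langle\alpha_u,z\rangle}$. An exact ranking produces one of these vectors. By Lemma 4.3, an arbitrary ranking produces a patchwork of them, and by Lemma 4.2 it pays for the boundaries of the patches.

For $\ell=0,\dots,\log L$, partition $\Gamma$ into aligned *blocks* with $\min\{2^\ell,W\}$ rows and $2^\ell$ columns. An *atom* is a unit vector $f(z)\mathbf 1_B/\sqrt{|B|}$, where $B$ is a block and the product is coordinatewise. Let $\mathcal F$ be the set of atoms. There are $2M$ words and at most $2M$ blocks, so $|\mathcal F|\le4M^2$. The set $\mathcal F$ is symmetric and contains the coordinate vectors. Let $\|\cdot\|_{\mathcal F}$ be the norm with unit ball $\operatorname{conv}\mathcal F$, so that $\|\cdot\|_{\mathcal F}\le\|\cdot\|_1$.

**Lemma 4.4.** *For every labeling $\zeta$ there is a word $z$ such that*

$$\big\|(f_u(\zeta(u)))_{u\in\Gamma}-f(z)\big\|_{\mathcal F}\le4h\sqrt{L/W}\,\operatorname{cut}(\zeta).$$

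The reason is that relabeling a square of side $\ell$ moves the output by $O(\ell)$ in Euclidean norm and creates a boundary of order $\ell$. The same balance underlies the Imry–Ma argument in two dimensions [8] and the bounds on Haar coefficients of functions of bounded variation [3].

We now apply Maurey's sampling argument to the estimator's *deviations* from exact rankings. By Lemma 4.4, their combined effect is close to a combination of a few atoms. A random target is far from every such combination.

**Theorem 4.5.** *Let $M\ge2^{10}$. For the design of $H_{W,L}$ there is a $p\in X$, arising from a mixture of exact rankings, such that every distribution $\lambda$ on at most $M/(64h)$ rankings has*

$$D_0(A\lambda,p)>\frac{10^{-5}}{L\,h^{7/2}}.$$

Taking $L$ close to $1/\epsilon$, and $W$ as large as the treewidth permits, gives our main result.

**Theorem 4.6.** *There is an absolute constant $\gamma>0$ such that, for every $\epsilon\in(0,1/2]$ and every integer $w\ge1$, some design satisfying Condition 4.1 has an intersection graph of treewidth at most $w$ and*

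$$s_{\mathcal A}(\epsilon)\ge\frac{\gamma}{\log^8(1/\epsilon)}\min\Big\{\frac w\epsilon,\frac1{\epsilon^2}\Big\}.$$

The square case $W=L$ also limits maximum likelihood estimation [15] and latent-class logit models. Recall that an MNL model has weights $\theta_i>0$ with $\theta_0=1$, and chooses from each assortment in proportion to these weights. We write $\mathrm{KL}$ for the Kullback–Leibler divergence in natural units.

**Corollary 4.7.** *There is an absolute constant $\gamma'>0$ such that, for every $T\ge2$, some design satisfying Condition 4.1 and some $p\in X$ have the following property. If $p'$ comes from a mixture of at most $T$ rankings, or of at most $T$ MNL models, then*

$$D(p',p)\ge\frac{\gamma'}{\sqrt T\log^4T},\qquad \frac1m\sum_{j\in[m]}\mathrm{KL}(p_j,p'_j)\ge\frac{\gamma'^2}{2T\log^8T}.$$

## 5 Structural Assumptions Ensuring Sparser Models

### 5.1 Small Components

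Different components of $I_{\mathcal A}$ can share the same rankings, provided that they use the same weights. A geometric sequence of weights serves all components at once.

**Lemma 5.1.** *Suppose that a design has size at most $d$ and that each component of $I_{\mathcal A}$ has at most $K$ vertices. For every $p\in X$ and $\delta\in(0,1]$, some distribution $\lambda$ on at most $|\mathcal C|(\lceil dK\ln(2/\delta)\rceil+1)$ rankings satisfies $\|(A\lambda)_j-p_j\|_1\le\delta$ for all $j$.*

### 5.2 Bounded Treewidth

Removing separators, in the manner of Lipton and Tarjan [10], reduces a graph of treewidth $w$ to components of size $O(w/\epsilon)$.

**Theorem 5.2.** *If a design has size at most $d$ and $I_{\mathcal A}$ has treewidth at most $w$, where $w\ge1$, then*

$$s_{\mathcal A}(\epsilon)=O\Big(\frac{|\mathcal C|\,d\,w}{\epsilon}\log\frac1\epsilon\Big),$$

*with an absolute implied constant.*

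Since $|\mathcal C|\le d$, Observation 3.1 and Theorems 4.6 and 5.2 determine the worst-case sparsity for fixed $d\ge4$. It is $\min\{w/\epsilon,1/\epsilon^2\}$ up to factors polylogarithmic in $1/\epsilon$.

When $w$ is also fixed, we can remove the logarithm and control every assortment. We can also use equal weights, as the estimator of [7] does.

**Theorem 5.3.** *Suppose that a design has size at most $d$ and that $I_{\mathcal A}$ has treewidth at most $w$. Put $b=(w+1)d$. For every $p\in X$ and $T\ge1$ there are rankings $\sigma^1,\dots,\sigma^T$ such that*

$$\sum_{i\in\mathcal A_j}\Big|\frac1T\sum_{t=1}^Ta_{ij}(\sigma^t)-p_{ij}\Big|\le\frac{2b\,(b!)^2}{T}\qquad\text{for all }j\in[m].$$

In particular, Theorem 4.6 fails if "three products" is replaced by "two products" in Condition 4.1. The graph would then consist of paths and cycles, and the sparsity would be $O(1/\epsilon)$.

### 5.3 Minor-Closed Classes

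For a class $\mathcal G$ of graphs, let $s_{\mathcal G,d}(\epsilon)$ be the supremum of $s_{\mathcal A}(\epsilon)$ over designs of size at most $d$ with $I_{\mathcal A}\in\mathcal G$.

**Theorem 5.4.** *Fix $d\ge4$ and an infinite minor-closed class $\mathcal G$. With constants depending only on $\mathcal G$ and $d$:*

*(a) If $\mathcal G$ omits some path, then $s_{\mathcal G,d}(\epsilon)=\Theta(\log(1/\epsilon))$.*

*(b) If $\mathcal G$ contains all paths but omits some planar graph, then $s_{\mathcal G,d}(\epsilon)=\Theta(1/\epsilon)$.*

*(c) If $\mathcal G$ contains all planar graphs, then $s_{\mathcal G,d}(\epsilon)$ is $O(\epsilon^{-2})$ and $\Omega(\epsilon^{-2}/\log^8(1/\epsilon))$.*

## 6 Conclusion and Future Directions

For assortments of bounded size, the quadratic sparsity bound of [7] improves to a logarithmic bound when the assortments are disjoint outside the common set, and to a linear bound on paths and trees. Both improvements are best possible. On planar intersection graphs, at most a polylogarithmic factor can be saved.

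Three questions remain. First, we do not know whether planarity saves a logarithmic factor or only a constant. Second, our upper bounds assert that sparse models exist, and say nothing about the iterates of Mirror Descent. It would be useful to know whether a comparably simple update attains the rate of Theorem 5.3. Third, Theorem 4.6 concerns the worst design of a given treewidth. Determining the sparsity of each individual design is open.

## References

[1] D. Bertsimas and V.V. Mišić. Data-driven assortment optimization. Working paper, 2015.

[2] F. Chierichetti, R. Kumar, and A. Tomkins. Light RUMs. In *Proceedings of the 38th International Conference on Machine Learning*, PMLR 139:1888–1897, 2021.

[3] A. Cohen, R. DeVore, P. Petrushev, and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *American Journal of Mathematics*, 121(3):587–628, 1999.

[4] R. Diestel. *Graph Theory*. Springer, 5th edition, 2017.

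[5] V.F. Farias, S. Jagabathula, and D. Shah. Sparse choice models. arXiv:1011.4339.

[6] M.E. Fisher. On the dimer solution of planar Ising models. *Journal of Mathematical Physics*, 7(10):1776–1781, 1966.

[7] N. Ho-Nguyen and F. Kılınç-Karzan. Dynamic data-driven estimation of non-parametric choice models. arXiv:1702.05702. We refer to the version of February 2017.

[8] Y. Imry and S.-k. Ma. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters*, 35(21):1399–1401, 1975.

[9] S. Jagabathula and P. Rusmevichientong. The limit of rationality in choice modeling: Formulation, computation, and implications. *Management Science*, 65(5):2196–2215, 2019.

[10] R.J. Lipton and R.E. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing*, 9(3):615–627, 1980.

[11] W.F. McColl. Planar crossovers. *IEEE Transactions on Computers*, C-30(3):223–225, 1981.

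[12] V. Mirrokni, R. Paes Leme, A. Vladu, and S.C.-W. Wong. Tight bounds for approximate Carathéodory and beyond. arXiv:1512.08602.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[14] N. Robertson and P.D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41(1):92–114, 1986.

[15] G. van Ryzin and G. Vulcano. A market discovery algorithm to estimate a general class of nonparametric choice models. *Management Science*, 61(2):281–300, 2015.

## A Proofs

*Proof of Proposition 4.1.* Since sparsity is at least one, we may assume $\epsilon\le1/12$ in (a) and $\epsilon\le1/36$ in (b).

(a) Let $m=\lfloor1/(3\epsilon)\rfloor$ and $\mathcal A_j=\{0,g_j\}$. Obtain $p$ by placing each $g_j$ above $0$ independently with probability $j/m$. Under a mixture of $s$ rankings, each purchase probability is a subset sum of the weights, so these probabilities take at most $2^s$ values. Each value is at distance less than $1/(2m)$ from at most one of the numbers $j/m$.

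If $2^s\le m/2$, then at least $m/2$ assortments have $\ell_1$ error at least $1/m$, and so $D\ge1/(2m)>\epsilon$. Accuracy $\epsilon$ therefore requires $2^s>m/2\ge1/(12\epsilon)$.

(b) Let $m=\lfloor1/(6\epsilon)\rfloor$ and $\mathcal A_j=\{0,g_j,g_{j+1}\}$. Obtain $p$ by drawing $J$ uniformly from $[m]$ and using a ranking that begins $g_{m+1},g_m,\dots,g_{J+1},0$. From $\mathcal A_j$, this model chooses $g_{j+1}$ with probability $j/m$ and $0$ otherwise.

Let $\lambda$ use $s$ rankings and have $D(A\lambda,p)\le\epsilon$. For $j<m$, say that a ranking *rises* at $j$ if it purchases from $\mathcal A_{j+1}$ but not from $\mathcal A_j$. Say that it *falls* at $j$ in the reverse case. A ranking that falls at $j$ must choose $g_j$ from $\mathcal A_j$, an event of probability zero under $p$. Hence the expected number of falls under $\lambda$ is at most $\epsilon m$.

Mark the position of the first rise, if there is one, of each ranking in the support. A fall occurs between any two rises, so the expected number of rises at unmarked positions is at most $\epsilon m$. On the other hand, let $e_j$ be the absolute error in the no-buy probability of $\mathcal A_j$. The probability of a rise at $j$ is at least $1/m-e_j-e_{j+1}$. Summing over the unmarked positions gives

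$$\frac{m-1-s}{m}-2\epsilon m\le\epsilon m.$$

Since $3\epsilon m\le1/2$, we get $s\ge m/2-1\ge1/(12\epsilon)-3/2\ge1/(36\epsilon)$. □

*Proof of Lemma 4.2.* Fix $\sigma$ and a check $c$, and let $n_c=\sum_{v\sim c}x_v(\sigma)$. If $\sigma$ purchases at $c$, then some edge $cv$ is ranked above $0$, and so $\sigma$ purchases at $v$. Thus $n_c\ge x_c$, and

$$\phi_c=(n_c-x_c)+(1-x_c)\tag{2}$$

is a sum of two nonnegative integers. If it vanishes, then $n_c=1$. This proves the first claim.

An exact ranking has $n_c=x_c=1$ at every check, so $\Phi$ has mean zero under the mixture that defines $p$. By (1), $\Phi$ is an affine function of the indicators $a_{0j}$, with coefficients of absolute value at most three. Subtracting its means under the two distributions gives the second claim. □

*Proof of Lemma 4.3.* Place each equation at the center of the quarter of its tile named in the table. Its bits are corners of that quarter, so straight segments give a plane drawing of the incidences between bits and equations. Facing bits that are not identified can be moved slightly into their own tiles. Replacing each equation by its path or hexagon inside a small disc preserves planarity.

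Within a tile, $\beta_\leftarrow$ and $\beta_\uparrow$ each occur in one or two equations, and $\beta_\rightarrow$ and $\beta_\downarrow$ each occur in one. The bit $\beta_\circ$, when present, occurs in three. After identification every bit occurs in between one and three equations. The new vertices have degree two or three. Hence Condition 4.1 holds.

A tile accounts for at most $5+3\cdot6=23$ vertices, and a cell for at most $23h(h+1)\le46h^2$. This bounds $m$. Taking one bag for each column of cells gives a tree decomposition along a path, with bags of size at most $46h^2W$.

Next consider the gadgets, and write $x_v=\mathbb I(v\in U)$. Exactness on a path gadget means $x_{v_1}+x_t=x_{v_2}+x_t=1$. This can be satisfied by a choice of $x_t$ if and only if the two bits agree.

For a hexagon, summing the three exactness conditions shows that $x_{v_1}+x_{v_2}+x_{v_3}$ is odd. Equivalently, the three bits $1-x_{v_i}$ sum to zero in $\mathbb F_2$. Conversely, each odd pattern extends to an exact one. For $(1,1,1)$ take none of the new variables, for $(1,0,0)$ take only $t_{23}$, and proceed symmetrically in the other cases. Thus exactness on a gadget implies its equation, and every solution of the linear system extends to an exact set.

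Suppose that all equations in the cell of $u$ hold. Every tile has $\beta_\downarrow=\beta_\uparrow$, so column $i$ carries a single bit $z_i$. For $i\le h$, row $i$ also carries a single bit, which equals $z_i$ because of the diagonal join. The last row accumulates $\langle\alpha_u,z\rangle$. Two adjacent cells whose equations hold carry the same word, since they share either $h$ rows or $h$ columns. Conversely, using one word $z$ in all cells solves the system. This proves (a).

For (b), call a cell faulty if it contains a check at which $U$ is not exact. Each check belongs to one cell, so at most $F$ cells are faulty. Label each other cell by its word, and label the faulty cells arbitrarily. Every adjacent pair with different labels contains a faulty cell, and only a faulty cell can have the wrong output. □

*Proof of Lemma 4.4.* For each block $B$, independently choose a uniform site of $B$, and let $z_B$ be its label. The blocks form a tree under inclusion, with root $\Gamma$ and the single sites as leaves. Telescoping along this tree gives

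$$(f_u(\zeta(u)))_{u\in\Gamma}-f(z_\Gamma)=\sum_B\ \sum_{B'\text{ child of }B}\big(f(z_{B'})-f(z_B)\big)\mathbf 1_{B'}.\tag{3}$$

Each term has $\mathcal F$-norm at most $2\sqrt{|B'|}\,\mathbb I(z_{B'}\ne z_B)$.

Fix a block $B$ with $r$ rows, $r'\ge r$ columns, and $\nu\in\{2,4\}$ children. Let $\operatorname{cut}_B$ count the adjacent pairs inside $B$ with different labels. Take independent uniform sites $u,u'\in B$. If their labels differ, then such a pair occurs in the row of $u$ or in the column of $u'$, within $B$. Hence

$$\mathbb P[\zeta(u)\ne\zeta(u')]\le\operatorname{cut}_B/r.$$

The children have equal size, so $\sum_{B'}\mathbb P[z_{B'}\ne z_B]=\nu\,\mathbb P[\zeta(u)\ne\zeta(u')]$. The expected total norm of the terms belonging to $B$ is therefore at most

$$2\sqrt{rr'/\nu}\cdot\nu\operatorname{cut}_B/r=2\sqrt{\nu r'/r}\,\operatorname{cut}_B\le4\sqrt{L/W}\,\operatorname{cut}_B.$$

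On each level the numbers $\operatorname{cut}_B$ sum to at most $\operatorname{cut}(\zeta)$. There are $\log L\le h$ levels above the leaves. So the expected norm of (3) obeys the stated bound, and some outcome supplies $z=z_\Gamma$. □

*Proof of Theorem 4.5.* Let $k=\lfloor M/(64h)\rfloor$. Since $M\ge2^{10}$, we have $k\ge1$, and hence $k\ge M/(128h)$.

*Step 1: a target far from all sparse combinations.* Let $y$ be uniform on $\{\pm M^{-1/2}\}^\Gamma$. Fix a subspace $E$ spanned by at most $2k$ atoms. By the usual volume argument, its unit sphere has a $1/4$-net with at most $9^{2k}$ points.

If $y$ is within Euclidean distance $1/2$ of $E$, then its projection onto $E$ has length at least $\sqrt3/2$. Some net point $e$ then has $\langle y,e\rangle\ge\sqrt3/2-1/4>1/2$. For a fixed unit vector $e$, Hoeffding's inequality bounds the probability of this event by $\exp(-M/8)$. As $\ln(36M^2)\le2h$, the union bound over subspaces and net points is at most

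$$(36M^2)^{2k}\exp(-M/8)\le\exp(4kh-M/8)\le\exp(-M/16)<1.$$

We may therefore fix a unit vector $y$ at distance greater than $1/2$ from the span of any $2k$ atoms.

*Step 2: the data.* The $M$ vectors $f(z)$ with $z_1=0$ are orthogonal and have length $\sqrt M$. The coefficients of $y$ in this basis have squares summing to $1/M$, so their absolute values sum to at most $1$. Changing $z_1$ negates $f(z)$. Hence $y=\sum_z\mu(z)f(z)$ for some probability distribution $\mu$ on $\mathbb F_2^h$.

Let $p$ come from mixing the exact rankings of Lemma 4.3(a) with the weights $\mu$. For any ranking $\sigma$, put $Y_u(\sigma)=1-2a_{0,o(u)}(\sigma)$, where $o(u)$ is the output variable of $u$. This is $-1$ raised to the output bit of $U(\sigma)$ at $u$. Under the mixture defining $p$, the mean of $Y$ is $y$.

*Step 3: decomposing an estimator.* Put $\eta=10^{-5}/(Lh^{7/2})$. Suppose that $\lambda$ uses at most $k$ rankings and that $D_0(A\lambda,p)\le\eta$. The output variables are distinct, so

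$$\Big\|y-\sum_\sigma\lambda(\sigma)Y(\sigma)\Big\|_{\mathcal F}\le\Big\|y-\sum_\sigma\lambda(\sigma)Y(\sigma)\Big\|_1\le2\eta m.\tag{4}$$

For each $\sigma$, Lemmas 4.2 and 4.3(b) give a labeling $\zeta$ with $\operatorname{cut}(\zeta)\le4\Phi(\sigma)$ and $\sum_u|Y_u(\sigma)-f_u(\zeta(u))|\le2\Phi(\sigma)$. Lemma 4.4 then gives a word $z(\sigma)$ with

$$\|Y(\sigma)-f(z(\sigma))\|_{\mathcal F}\le18h\sqrt{L/W}\,\Phi(\sigma).\tag{5}$$

Let $\rho=y-\sum_\sigma\lambda(\sigma)f(z(\sigma))$. Average (5) under $\lambda$, apply Lemma 4.2, and add (4). Using $m\le46h^2M$ and $M\sqrt{L/W}=L\sqrt M$, we obtain

$$\|\rho\|_{\mathcal F}\le56h\sqrt{L/W}\,\eta m\le R:=2576\,h^3\eta L\sqrt M.$$

*Step 4: sampling the remainder.* Since $\rho\in R\operatorname{conv}\mathcal F$, there is a random atom $g$ with $\rho=R\,\mathbb Eg$. Independent copies $g^1,\dots,g^k$ satisfy

$$\mathbb E\Big\|\rho-\frac Rk\sum_{t=1}^kg^t\Big\|_2^2\le\frac{R^2}k.$$

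So for some outcome the distance is at most

$$R/\sqrt k\le2576\sqrt{128}\;h^{7/2}\eta L<1/2.$$

Each $f(z(\sigma))$ is a multiple of an atom whose block is $\Gamma$. Thus $y$ is within distance $1/2$ of the span of at most $2k$ atoms, contrary to Step 1. □

*Proof of Theorem 4.6.* Put $\Lambda=\log(1/\epsilon)$. We may assume that $\epsilon$ is below a suitable absolute constant, since otherwise the claimed bound is at most one for small $\gamma$. If $w<414\Lambda^2$, the path in Proposition 4.1(b) suffices.

Otherwise let $L$ be the largest power of two not exceeding $10^{-5}/(\epsilon(3\Lambda)^{7/2})$. For small $\epsilon$ we have $L\ge2^{10}$. Let $W$ be the largest power of two not exceeding $\min\{L,w/(414\Lambda^2)\}$.

Then $h\le1+2\log L\le3\Lambda$. It follows that $H_{W,L}$ has treewidth at most $46h^2W\le w$, and that $\epsilon\le10^{-5}/(Lh^{7/2})$. Theorem 4.5 gives

$$s_{\mathcal A}(\epsilon)>\frac{WL}{64h}=\Omega\Big(\min\Big\{\frac1{\epsilon^2\Lambda^8},\frac w{\epsilon\Lambda^{13/2}}\Big\}\Big).\qquad\square$$

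*Proof of Corollary 4.7.* Let $W=L$ be the least power of two with $L\ge32$ and $L^2/(64(1+2\log L))\ge T$. Then $L=O(\sqrt{T\log T})$ and $h=O(\log T)$. With $p$ from Theorem 4.5, every mixture of at most $T$ rankings has $D_0=\Omega(1/(\sqrt T\log^4T))$.

We show that a mixture of MNL models with no-buy error $\delta=D_0(p',p)$ yields a mixture of equally many rankings with no-buy error at most $49\delta$.

Consider one MNL model. It is induced by the random ranking that sorts independent exponential variables with rates $\theta_i$. Let $V_j$ be the total weight of the edges at vertex $j$. The purchase probability there is $q_j=V_j/(1+V_j)$. Let $\bar\phi_c$ be the mean of $\phi_c$ under this model.

Fix a check $c$, and let $v^*$ be a neighbor with the largest $V_v$. By (2), $1-q_c\le\bar\phi_c$. Since $V_c\le3V_{v^*}$, we also have

$$1-q_{v^*}\le3(1-q_c)\le3\bar\phi_c.$$

By (1), $\sum_{v\sim c}q_v\le1+\bar\phi_c$. So the purchase probabilities at the other neighbors sum to at most $4\bar\phi_c$. Every variable is adjacent to a check, and therefore

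$$\sum_j\min\{q_j,1-q_j\}\le8\sum_c\bar\phi_c.$$

A ranking $\sigma$ drawn from this model has $\mathbb E|x_j(\sigma)-q_j|=2q_j(1-q_j)$. Hence some ranking satisfies $\sum_j|x_j(\sigma)-q_j|\le16\sum_c\bar\phi_c$.

Replace each MNL component by such a ranking. By Lemma 4.2, the mixture average of $\sum_c\bar\phi_c$ is at most $3m\delta$. The replacement thus increases $D_0$ by at most $48\delta$, as required.

The first inequality now follows from $D\ge D_0$. The second follows from Pinsker's inequality $\mathrm{KL}(p_j,p'_j)\ge\frac12\|p_j-p'_j\|_1^2$ and Jensen's inequality. □

*Proof of Lemma 5.1.* Split a model for $p$ according to which item of $\mathcal C$ it ranks first. It suffices to approximate each of these at most $|\mathcal C|$ conditional models. Assume, then, that this item is always $i^*$.

Put $r=dK$. The choice vectors of one component lie in an affine space of dimension at most $(d-1)K$. By Carathéodory's theorem, its data are a mixture of at most $r$ rankings, each with $i^*$ first in $\mathcal C$.

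We remove mass from this mixture in steps. Before step $t$, the remaining mass is $(1-1/r)^{t-1}$. Some ranking therefore still has mass at least $\omega_t=(1-1/r)^{t-1}/r$. Select it and subtract $\omega_t$ from its mass. After $\lceil r\ln(2/\delta)\rceil$ steps, at most $\delta/2$ remains. Assign this remainder to one more selection, taken arbitrarily from the same rankings. The resulting mixture has $\ell_1$ error at most $\delta$ on each assortment of the component.

The weights are the same for all components, so it remains to merge the $t$-th selections into one ranking. For each component in turn, list its non-common items that its selection ranks above $i^*$, in their given order. Then list $i^*$, and then all remaining items. Different components share no non-common item, so every assortment keeps its choice. □

*Proof of Theorem 5.2.* Let $K=\lceil4(w+1)/\epsilon\rceil$, and root a tree decomposition of width at most $w$. While more than $K$ vertices remain, choose a deepest node whose subtree contains more than $K$ remaining vertices. Delete the remaining vertices of its bag, and set aside the other remaining vertices of its subtree.

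The vertices set aside have no neighbors among those that still remain. Each component that they induce lies in the subtree of one child, and so has at most $K$ vertices. There are at most $m/K$ rounds. We have thus deleted at most $(w+1)m/K$ vertices, leaving components of size at most $K$.

Apply Lemma 5.1 with $\delta=\epsilon/2$ to the undeleted assortments. Each deleted assortment has $\ell_1$ error at most $2$, so $D\le\epsilon/2+2(w+1)/K\le\epsilon$. □

*Proof of Theorem 5.3.* We insert the items one at a time into all $T$ rankings. Each item will be misplaced in a bounded number of rankings. Later insertions ignore misplaced items, so the errors do not accumulate.

*Ordering the items.* Discard the items that are never offered. Take a rooted tree decomposition of $I_{\mathcal A}$ of width at most $w$, and replace each bag by the union of $\mathcal C$ and its assortments. The new bags have at most $b$ items. The assortments containing a given non-common item are pairwise adjacent, so their subtrees intersect pairwise. Hence the bags containing any given item form a subtree.

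Let $\operatorname{top}(i)$ be the highest bag containing item $i$. Relabel the items $1,\dots,n$ in order of nondecreasing depth of $\operatorname{top}(i)$, and put $B_i=\operatorname{top}(i)\cap[i]$.

If a set $Q$ lies in one bag and $i=\max Q$, then $Q\subseteq B_i$. Indeed, for $e\in Q$, the node $\operatorname{top}(i)$ lies on the path from $\operatorname{top}(e)$ to that bag. Consequently, each assortment lies in some $B_i$. Likewise, the set $Q_i=B_i\setminus\{i\}$ is either empty or contained in some $B_{i'}$ with $i'<i$.

*The invariant.* Fix a model for $p$, and let $\mu_i$ be the distribution that it induces on the orders of $B_i$. When inserting $i$, we construct a set $E_i\subseteq[T]$ with $|E_i|\le(b!)^2$, and distributions $\nu_i^1,\dots,\nu_i^T$ on the orders of $B_i$, such that:

1. $\frac1T\sum_t\nu_i^t=\mu_i$;
2. every order in the support of $\nu_i^t$ agrees with $\sigma^t$ on $\{e\in B_i:t\notin E_e\}$.

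Later insertions do not change the relative order of earlier items, so these properties persist.

*Inserting item $i$.* If $Q_i$ is empty, put $\tilde\nu^t=\mu_i$. Otherwise define $\tilde\nu^t$ as follows. Draw an order from $\nu_{i'}^t$, restrict it to $Q_i$, and extend it to $B_i$ according to the conditional law under $\mu_i$. Property 1 for $i'$ shows that this is well defined and that the $\tilde\nu^t$ average to $\mu_i$. By property 2, every order in the support of $\tilde\nu^t$ agrees with $\sigma^t$ on

$$R^t=\{e\in Q_i:t\notin E_e\}.$$

Group the indices $t$ by the set $R^t$ and the order of $\sigma^t$ on it. A set of at most $b-1$ items has at most $b!$ ordered subsets, so there are at most $b!$ groups.

For a group $G$, the measure $\sum_{t\in G}\tilde\nu^t$ has total mass $|G|$ and is supported on at most $b!$ orders. Lay out their masses as consecutive intervals of $[0,|G|]$, and cut at the integers. Assign the unit pieces to the indices of $G$, and call them $\nu_i^t$. Fewer than $b!$ of these pieces fail to be point masses. Put their indices in $E_i$. Over all groups, this gives $|E_i|\le(b!)^2$ and property 1. Since mass moved only within groups, every order in the support of $\nu_i^t$ still agrees with $\sigma^t$ on $R^t$.

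If $t\in E_i$, insert $i$ into $\sigma^t$ anywhere. Otherwise $\nu_i^t$ is a point mass at some order $\pi$. Insert $i$ immediately after the last item of $R^t$ that precedes $i$ in $\pi$, or at the top if there is no such item. In both cases property 2 holds.

*The error.* Let $\mathcal A_j\subseteq B_i$. The set $\bigcup_{e\in B_i}E_e$ has at most $b(b!)^2$ indices. For every other $t$, property 2 says that $\nu_i^t$ is the point mass at the restriction of $\sigma^t$ to $B_i$. By property 1, the empirical distribution of these restrictions is within $2b(b!)^2/T$ of $\mu_i$ in $\ell_1$. The choice from $\mathcal A_j$ is a function of the order of $B_i$, so the same bound holds for the choice probabilities. □

*Proof of Theorem 5.4.* (a) Suppose that $\mathcal G$ omits the path on $\ell$ vertices. Then no member of $\mathcal G$ contains this path as a subgraph, or a clique on $\ell$ vertices. Each non-common item therefore lies in fewer than $\ell$ assortments, and all degrees are less than $d\ell$. Components have diameter less than $\ell$, and hence at most $(d\ell)^\ell$ vertices. Lemma 5.1 gives the upper bound. An infinite minor-closed class contains all edgeless graphs, so Proposition 4.1(a) gives the lower bound.

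(b) By the theorem of Robertson and Seymour [14] (see also [4, Chapter 12]), the graphs that exclude a fixed planar graph as a minor have bounded treewidth. Theorem 5.3 gives the upper bound, and Proposition 4.1(b) gives the lower bound.

(c) Designs satisfying Condition 4.1 have size at most four and planar intersection graphs. The claim follows from Observation 3.1 and from Theorem 4.6 with $w=\lceil1/\epsilon\rceil$. □
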